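# On the minimax estimation of the degrees of freedom under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the degrees of freedom of least squares over a closed convex set can be estimated, in the normal linear model with known variance and linearly independent predictors. The size of a problem is measured by an index $\rho$: the variance of the fit plus the tangential part of its risk, the latter maximized over noise levels from one to two times the true one. This index is at most twice the risk. Uniformly over all dimensions and convex sets, the minimax root mean squared error on $\{\rho\le r\}$ is of exact order $r^{2/3}$ for large $r$. An explicit finite-difference estimator attains this rate without knowledge of $r$. On the same class, the error of the minimum variance unbiased estimator is unbounded. The lower bound holds for a trace constraint on positive semi-definite matrices, and for the Lasso with suitable designs. If the class is defined by the risk instead of $\rho$, we prove that the minimax error lies between the orders $r^{4/7}$ and $r^{2/3}$.

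Keywords: degrees of freedom, Lasso, Mallows' $C_p$, minimax rate, spiked random matrix, Stein's lemma, trace constraint.

Running title: Minimax estimation of degrees of freedom

## 1 Introduction

Shrinkage estimators are commonly compared by adding a multiple of the degrees of freedom to the residual sum of squares. For a nonlinear estimator the degrees of freedom is an unknown parameter, so the comparison depends on how well this parameter is estimated.

Consider the model

$$y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),\tag{1.1}$$

where $X$ is an $n\times p$ matrix of rank $p$ and $\sigma$ is known. Let $\hat\beta_K$ minimize the residual sum of squares over a nonempty closed convex set $K$. The constrained Lasso (Tibshirani [19]) is the best known case. The degrees of freedom and the normalized risk are

$$df=\sigma^{-2}\sum_{i=1}^n\mathrm{cov}\big((X\hat\beta_K)_i,y_i\big),\qquad R=\sigma^{-2}E|X\hat\beta_K-X\beta|^2,\tag{1.2}$$

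where $|\cdot|$ is the Euclidean norm.

By the lemma of Stein [18], the divergence $\widehat{df}$ of the fit is unbiased for $df$. Extending Meyer and Woodroofe [13], Kato [11] expressed $\widehat{df}$ through the curvatures of the boundary of $K$. He also noted that $\widehat{df}$ is the uniformly minimum variance unbiased estimator, and inferred that it is more efficient than nonparametric alternatives. A related comparison is made in Efron [9]. The variance of Stein's estimator has since been studied by Dossal et al. [7] for the Lasso and by Bellec and Zhang [2] in general. These results concern the unbiased estimator. They do not say what the best possible accuracy is, or whether $\widehat{df}$ attains it.

We answer both questions in terms of an index $\rho\le2R$, defined in (2.3) below.

1. The root mean squared error of $\widehat{df}$ can be of order $(p\rho)^{1/4}$. We construct an estimator $\widetilde{df}$ with error at most $C(1+\rho)^{2/3}$ for every $p$, $K$ and $\beta$. Its error is therefore negligible relative to the risk whenever the risk is large. For $\widehat{df}$ the same guarantee requires $R\gg p^{1/3}$.

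2. No estimator improves the exponent $2/3$, although the Cramér–Rao bound is only $\sqrt\rho$. More precisely, for large $r$ and $d$, the minimax error on the class where $\rho\le r$ and $\mathrm{Var}(\widehat{df})\le d$ is of order $\min(\sqrt d,r^{2/3})$ in the worst case over $K$.

3. On the class $\{R\le r\}$, the minimax error lies between $cr^{4/7}$ and $Cr^{2/3}$. So does the worst-case excess risk of the best rule for choosing between two convex constraints whose risks are at most $r$. Thus no criterion extends to convex sets the $O(\sqrt r)$ guarantee that $C_p$ has for linear subspaces. For these classes we do not determine the exact exponent.

Estimating $df$ by perturbing the data goes back to Breiman [4] and Ye [20]. Finite differences along one random direction were used by Ramani et al. [17]. Oliveira et al. [14] analyze the bias and variance of such methods, using the rotation of Gaussian vectors that we also use. What is new in our upper bound is that a rescaling and a data-driven step size remove all dependence on the dimension. Dimension-free concentration of the loss itself is due to Chatterjee [6].

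The lower bound is the main part of the paper. We take $K$ to be a set of positive semi-definite matrices with bounded trace. The mean has rank one, with strength just below the threshold at which an eigenvalue separates from the noise (Baik et al. [1]). Signals at a fixed distance below this threshold cannot be detected consistently; see Perry et al. [15]. We show that in a shrinking window below the threshold the degrees of freedom changes rapidly, while the distribution of the data changes slowly.

Section 2 defines $\rho$ and evaluates the unbiased estimator. Section 3 proves the upper and lower bounds. Section 4 treats the Lasso, the choice between two constraints, and a penalized estimator for which the bound in terms of the risk fails. Section 5 lists what remains open. The random matrix calculations are in the Appendix.

## 2 Unbiased estimation of the degrees of freedom

Let $\hat\beta^\circ$ be the ordinary least squares estimator, which is sufficient. Applying the map $\sigma^{-1}(X'X)^{1/2}$ to $\hat\beta^\circ$, $\beta$ and $K$ reduces (1.1) to

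$$x=\mu+z,\qquad z\sim N_p(0,I_p).$$

The estimator becomes the Euclidean projection $f(x)$ of $x$ onto $K$, and

$$df=E\langle z,f(x)\rangle,\qquad R=E|f(x)-\mu|^2 .$$

We do not assume $\mu\in K$. We write $\|U\|_q=(E|U|^q)^{1/q}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

The map $f$ is 1-Lipschitz and is the gradient of the convex function $\Phi(x)=\{|x|^2-\mathrm{dist}(x,K)^2\}/2$. Its Jacobian matrix $J(x)$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. The unbiased estimator is $\widehat{df}=\mathrm{tr}\,J(x)$. Since $f$ is constant on the segment from $x$ to $f(x)$,

$$J(x)(x-f(x))=0.\tag{2.1}$$

For $s\ge1$ put $u_s=f(\mu+sz)-\mu$ and $J_s=J(\mu+sz)$. By (2.1), $sJ_sz=J_su_s$. We define the *tangential risk* at noise level $s$ by

$$H_s=E\,z'J_sz=s^{-2}E\,u_s'J_su_s,\tag{2.2}$$

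and set

$$\rho=\rho(K,\mu)=E|f(x)-Ef(x)|^2+\sup_{1\le s\le2}H_s.\tag{2.3}$$

**Remark 2.1.** When the boundary of $K$ is piecewise smooth, the formula of Kato [11] gives

$$u_s'J_su_s=\sum_a\frac{\langle u_s,e_a\rangle^2}{1+\kappa_a}.$$

Here the $e_a$ are the principal directions of the boundary stratum containing the fit, and the $\kappa_a\ge0$ are his curvature eigenvalues. Thus $H_s$ counts the error tangent to the boundary, discounted by curvature. Moreover $\nabla_\mu df=E\,J(x)z$, so the Cramér–Rao bound $|\nabla_\mu df|$ is at most $\sqrt\rho$.

**Lemma 2.1.** *For every $K$ and $\mu$, $\rho\le2R$.*

*Proof.* The variance is at most $R$. The variational inequalities for the two projections are

$$\langle z-u_1,u_s-u_1\rangle\le0\le\langle sz-u_s,u_s-u_1\rangle .$$

Eliminating $z$ gives $|u_s-u_1|^2\le(s-1)\langle u_1,u_s-u_1\rangle$. Hence $|u_s|\le s|u_1|$, and $H_s\le R$ by (2.2). □

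We use the Gaussian inequalities

$$\mathrm{Var}\,G(z)\le E|\nabla G(z)|^2,\qquad \|G(z)-EG(z)\|_6\le C\|\nabla G(z)\|_6\tag{2.4}$$

for locally Lipschitz $G$ of polynomial growth (Pisier [16]). They imply that $\|F(z)\|_6\le\|F(z)\|_2+C\ell$ for every $\ell$-Lipschitz vector-valued map $F$.

Define

$$F_s(z)=f(\mu+sz)-Ef(x),\qquad W_s(z)=\langle z,F_s(z)\rangle .$$

Almost everywhere,

$$\partial_sF_s=J_sz,\qquad \partial_sW_s=z'J_sz\ge0,\qquad \nabla W_s=F_s+sJ_sz.\tag{2.5}$$

Also $\|J_sz\|_2^2\le H_s$. The next lemma is essentially contained in Bellec and Zhang [2].

**Lemma 2.2.** *Let $S=E\,\mathrm{tr}\,J(x)^2$. Then*

$$\big|\mathrm{Var}(\widehat{df})^{1/2}-\sqrt S\big|\le3\sqrt\rho,\qquad S\le df\le\sqrt{p\rho}.$$

*If $K$ is a polyhedron, then $S=df$.*

*Proof.* Theorem 2.1 of [2] states that

$$E\big(\langle z,F\rangle-\mathrm{div}\,F\big)^2=E|F|^2+E\,\mathrm{tr}\{(\nabla F)^2\}$$

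for Lipschitz $F$. So $W_1-\widehat{df}$ has mean zero and standard deviation between $\sqrt S$ and $\sqrt S+\sqrt\rho$. By (2.4) and (2.5), the standard deviation of $W_1$ is at most $2\sqrt\rho$. This proves the first inequality. The others follow from $J^2\preceq J$ and $df=EW_1\le\|z\|_2\|F_1\|_2$. For a polyhedron, $J$ is a projection matrix. □

**Remark 2.2.** The order $(p\rho)^{1/4}$ is attained. Let $p\ge r$, $\mu=0$ and $K=[-a,a]^p$ with $a=(r/2p)^{1/2}$. Then $\rho\le2R\le r$, and $\widehat{df}$ is binomial with parameters $p$ and $P(|z_1|<a)$. Therefore

$$c\sqrt{pr}\le\mathrm{Var}(\widehat{df})\le\sqrt{pr/2}.$$

## 3 Main results

### 3.1 A finite-difference estimator

Draw $w\sim N_p(0,I_p)$ independently of the data. For $0<h\le1$ let

$$T_h=\sqrt{\frac{1+h}{h}}\;\big\langle w,\,f(x+\sqrt h\,w)-f(x)\big\rangle ,$$

and define

$$\widetilde{df}=\min_{j=0,1,2,\ldots}\big\{T_{2^{-j}}+4^j\big\}.\tag{3.1}$$

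The minimization is a one-sided form of the method of Lepski [12]. Since $0\le T_h\le\sqrt2|w|^2$, only the indices with $4^j\le1+\sqrt2|w|^2$ matter. The computation therefore takes about $\log_4p$ projections.

**Lemma 3.1.** *Let $r=1+\rho$. For $0<h\le1$,*

$$\|T_h-df\|_2\le hr+C\sqrt{r/h},\qquad \|(df-T_h)_+\|_6\le C\big(\sqrt{r/h}+1/h\big).$$

*Proof.* Put $s=\sqrt{1+h}$, so that $h/3\le s-1\le h/2$. Integrating (2.5) in $s$ gives

$$\|F_s-F_1\|_2\le(s-1)\sqrt\rho,\qquad 0\le EW_s-df\le(s-1)\rho.\tag{3.2}$$

The maps $F_1$, $F_s$ and $F_s-F_1$ are 3-Lipschitz. Hence

$$\|F_1\|_6+\|F_s\|_6\le C\sqrt r,\qquad \|F_s-F_1\|_6\le(s-1)\sqrt\rho+C.\tag{3.3}$$

The vectors

$$\zeta=(z+\sqrt h\,w)/s,\qquad \eta=(w-\sqrt h\,z)/s$$

are independent and standard normal. They satisfy $x+\sqrt h\,w=\mu+s\zeta$ and $sw=\sqrt h\,\zeta+\eta$. It follows that

$$T_h=W_s(\zeta)+B_h,\qquad B_h=h^{-1/2}\big\{\langle\eta,F_s(\zeta)\rangle-s\langle w,F_1(z)\rangle\big\}.$$

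The two inner products in $B_h$ are centered normal given $\zeta$ and $z$, respectively. So $\|B_h\|_6\le C\sqrt{r/h}$ by (3.3). By (2.4) and (2.5), $\mathrm{Var}\,W_s\le C\rho$. Together with (3.2), this proves the first bound.

For the second bound, monotonicity in $s$ gives

$$W_s(z)\ge\overline W(z):=\frac1{s-1}\int_1^sW_a(z)\,da=\frac{\Phi(\mu+sz)-\Phi(\mu+z)}{s-1}-\langle z,Ef(x)\rangle .$$

Here $E\overline W\ge df$ and $\nabla\overline W=F_s+(F_s-F_1)/(s-1)$. Thus (2.4) and (3.3) yield $\|\overline W-E\overline W\|_6\le C(\sqrt r+1/h)$. Finally,

$$(df-T_h)_+\le|\overline W(\zeta)-E\overline W|+|B_h|.\qquad\square$$

**Theorem 3.1.** *For every dimension $p$, every nonempty closed convex $K\subset\mathbb R^p$ and every $\mu\in\mathbb R^p$,*

$$\|\widetilde{df}-df\|_2\le C(1+\rho)^{2/3}\le C(1+2R)^{2/3}.$$

*The same bound holds for the nonrandomized estimator $E(\widetilde{df}\mid x)$.*

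*Proof.* Let $r=1+\rho$, and choose $j_0$ with $r^{1/3}\le2^{j_0}<2r^{1/3}$. By the first bound of Lemma 3.1,

$$\|(\widetilde{df}-df)_+\|_2\le\|T_{2^{-j_0}}-df\|_2+4^{j_0}\le Cr^{2/3}.$$

Next put $U_j=(df-T_{2^{-j}})_+$. Then

$$(df-\widetilde{df})_+\le\sum_{j\ge0}(U_j-4^j)_+\le\sum_{j\le j_0}U_j+\sum_{j>j_0}16^{-j}U_j^3 .$$

By the second bound of Lemma 3.1, the $L^2$ norm of the right-hand side is at most

$$C\sum_{j\le j_0}\big(r^{1/2}2^{j/2}+2^j\big)+C\sum_{j>j_0}\big(r^{3/2}2^{-5j/2}+2^{-j}\big)\le Cr^{2/3}.$$

The remaining assertions follow from Lemma 2.1 and Jensen's inequality. □

### 3.2 The trace constraint

Identify $\mathbb R^p$, $p=N(N+1)/2$, with the symmetric $N\times N$ matrices under the inner product $\mathrm{tr}(AB)$. The noise $z$ then has independent entries $z_{ii}\sim N(0,1)$ and $z_{ij}\sim N(0,1/2)$ for $i<j$. Put $b=\sqrt{N/2}$. For a real number $k$ with $1\le k\le N^{1/5}$, let

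$$K=\{A\succeq0:\mathrm{tr}\,A\le t\},\qquad t=bN/k^5,\tag{3.4}$$

and

$$\Theta=\{\gamma b\,vv':0\le\gamma\le1,\ v\in\mathbb R^N,\ |v|=1\}.$$

Since $t\ge b$, we have $\Theta\subset K$. By rotation invariance, $df$ and $R$ depend on $\mu\in\Theta$ only through $\gamma$. We write $df(\gamma)$, $R(\gamma)$ and

$$\Lambda(\gamma)=E\langle\mu,f(x)\rangle .$$

The first lemma shows that $df$ changes by order $N/k^3$ while $\gamma$ changes by order $1/k$.

**Lemma 3.2.** *There are absolute constants $k_0$ and $\alpha_0\in(0,1]$ such that the following holds on $\Theta$ whenever $k_0\le k\le N^{1/5}$.*

*(i) $\rho\le CN^2/k^7$, $S\le CN^2/k^6$, and $R(0)\asymp N^2/k^7$.*

*(ii) We have*

$$df(\gamma)=df(0)-\Lambda(\gamma)+O(N/k^4),$$

$$R(\gamma)=R(0)+\gamma^2b^2-2\Lambda(\gamma)+O(N/k^4).$$

*(iii) $\Lambda(1-\alpha_0/k)\ge cN/k^3$, while for $0\le\alpha\le k$,*

$$0\le\Lambda(1-\alpha/k)\le\frac{CN}{(1+\alpha)^2k^3}.$$

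*Proof.* See Appendix A.2. □

The second lemma shows that such a change in $\gamma$ is hard to detect. Let $P_\gamma$ be the distribution of $x=\gamma b\,vv'+z$ when $v$ is uniform on the unit sphere and independent of $z$. The proof bounds moments of the overlap between posterior samples by integration by parts. This is a standard device for spiked models; see El Alaoui et al. [10].

**Lemma 3.3.** *If $0\le\gamma_0\le\gamma_1\le1-2/N$, then*

$$d_{TV}(P_{\gamma_0},P_{\gamma_1})\le\frac{\gamma_1-\gamma_0}{1-\gamma_1}.$$

*Proof.* Fix $\gamma\le1-2/N$ and put $\theta=\gamma b$. The posterior density of $v$ is proportional to $\exp(\theta v'xv)$. Let $v_1=v$, and draw $v_2,v_3$ independently from the posterior. Given $x$, the three vectors are independent and identically distributed. Write

$$g_{ij}=\langle v_i,v_j\rangle,\qquad g=g_{12},\qquad m_l=Eg^{2l},\qquad G(x)=E(vv'\mid x).$$

*Step 1: overlap moments.* Let $a=v_1-gv_2$ and $l\ge1$. As a function of $v_2$, the tangent vector field $g^{2l-1}a$ has spherical divergence

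$$(2l-1)g^{2l-2}(1-g^2)-(N-1)g^{2l}.$$

Integrating by parts against the posterior of $v_2$ gives

$$(N-1)m_l-(2l-1)(m_{l-1}-m_l)=2\theta E\big[g^{2l-1}a'xv_2\big].\tag{3.5}$$

Substitute $x=\theta v_1v_1'+z$. The signal contributes $2\theta^2(m_l-m_{l+1})$ to the right-hand side.

For the noise, the gradient in $x$ of the log posterior density at $v_2$ is $\theta(v_2v_2'-G)$, and $a\perp v_2$. By Gaussian integration by parts, the noise contributes

$$-2\theta^2E\big[g^{2l-1}a'Gv_2\big]=-2\theta^2E\big[g_{12}^{2l-1}g_{13}g_{23}\big]+2\theta^2E\big[g_{12}^{2l}g_{23}^2\big].$$

The first expectation on the right equals $E\big|E(v_1^{\otimes(2l-1)}g_{13}\mid x,v_3)\big|^2$, so it is nonnegative. The second is at most $m_{l+1}$ by Hölder's inequality. Hence (3.5) implies

$$(N-1-2\theta^2)m_l\le(2l-1)m_{l-1}.$$

Since $N-1-2\theta^2=N(1-\gamma^2)-1\ge b^2(1-\gamma)$, we obtain

$$m_1\le\frac1{b^2(1-\gamma)},\qquad m_2\le\frac3{b^4(1-\gamma)^2}.\tag{3.6}$$

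*Step 2: Fisher information.* Let $q_\theta$ be the density of $x$, and let $\Sigma(x)$ be the posterior covariance operator of $vv'$. Differentiation under the integral sign gives

$$\partial_\theta q_\theta=-\mathrm{div}(q_\theta G),\qquad \nabla G=\theta\Sigma,\qquad -\nabla^2\log q_\theta=I-\theta^2\Sigma\preceq I.$$

The map $G$ and its derivatives are bounded, and $q_\theta$ has Gaussian tails. Two integrations by parts therefore yield

$$\int\frac{\{\mathrm{div}(q_\theta G)\}^2}{q_\theta}=E\,\mathrm{tr}\{(\nabla G)^2\}-E\langle G,(\nabla^2\log q_\theta)G\rangle\le\theta^2E\,\mathrm{tr}\,\Sigma^2+E|G|^2 .$$

Here $E|G|^2=m_1$. Also $E\,\mathrm{tr}\,\Sigma^2\le m_2$, because $\Sigma$ is dominated by the posterior second moment operator of $vv'$.

By (3.6), the Fisher information for $\gamma$ satisfies

$$\mathcal I(\gamma)\le b^2(\theta^2m_2+m_1)\le4/(1-\gamma)^2.$$

The lemma follows from $d_{TV}(P_{\gamma_0},P_{\gamma_1})\le\frac12\int_{\gamma_0}^{\gamma_1}\mathcal I(\gamma)^{1/2}d\gamma$. □

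Below, infima over $T$ range over all estimators, including randomized ones.

**Theorem 3.2.** *There is an absolute constant $k_1$ such that, for $k_1\le k\le N^{1/5}$ and the set $K$ in (3.4),*

$$\frac{cN}{k^3}\le\inf_T\sup_{\mu\in\Theta}E|T-df|\le\sup_{\mu\in\Theta}\|\widehat{df}-df\|_2\le\frac{CN}{k^3}.$$

*Moreover, $\rho\le CN^2/k^7$ and $R\le C(N^2/k^7+N)$ on $\Theta$.*

*Proof.* The upper bounds follow from Lemmas 2.2 and 3.2.

For the lower bound, Lemma 3.2(iii) provides an absolute constant $\alpha_1>1$ such that, for $k\ge\max(k_0,\alpha_1)$,

$$\Lambda(1-\alpha_0/k)-\Lambda(1-\alpha_1/k)\ge cN/k^3.$$

Divide $[1-\alpha_1/k,\,1-\alpha_0/k]$ into $\lceil2\alpha_1/\alpha_0\rceil$ equal intervals. For one of them, say $[\gamma_0,\gamma_1]$,

$$\Lambda(\gamma_1)-\Lambda(\gamma_0)\ge\frac{cN}{k^3},\qquad \gamma_1-\gamma_0\le\frac{\alpha_0}{2k},\qquad d_{TV}(P_{\gamma_0},P_{\gamma_1})\le\frac12 .\tag{3.7}$$

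The last inequality comes from Lemma 3.3, which applies when $k_1$ is large. By Lemma 3.2(ii), $df(\gamma_0)-df(\gamma_1)\ge cN/k^3$ for large $k_1$. Every estimator $T$ then satisfies

$$\sum_{i=0}^1E_{P_{\gamma_i}}|T-df(\gamma_i)|\ge\{df(\gamma_0)-df(\gamma_1)\}\{1-d_{TV}(P_{\gamma_0},P_{\gamma_1})\}\ge\frac{cN}{k^3}.$$

Each summand is an average of $E|T-df|$ over means in $\Theta$. □

### 3.3 The minimax rate

For $r>0$ and $0<d\le\infty$, define

$$\mathcal E(r,d)=\sup_{p,K}\ \inf_T\ \sup\Big\{\|T-df\|_2:\ \mu\in\mathbb R^p,\ \rho(K,\mu)\le r,\ \mathrm{Var}_\mu(\widehat{df})\le d\Big\}.$$

Let $\mathcal E_R(r)$ be the same quantity with the two restrictions replaced by $R(K,\mu)\le r$.

**Theorem 3.3.** *There is an absolute constant $r_0$ such that, for all $r\ge r_0$ and $r_0\le d\le\infty$,*

$$c\min\big(\sqrt d,\,r^{2/3}\big)\le\mathcal E(r,d)\le C\min\big(\sqrt d,\,r^{2/3}\big)\tag{3.8}$$

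*and*

$$c\,r^{4/7}\le\mathcal E_R(r)\le C\,r^{2/3}.\tag{3.9}$$

*The lower bounds remain true for the mean absolute error, with $K$ compact and $\mu\in K$.*

*Proof.* For the upper bounds, use $\widehat{df}$ or $\widetilde{df}$.

For the lower bound in (3.8), take $k=N^{1/5}$ in Theorem 3.2. On $\Theta$ we have $\rho\le CN^{3/5}$ and $\mathrm{Var}(\widehat{df})\le CN^{4/5}$, and the minimax error is at least $cN^{2/5}$. Choose the largest $N$ with $CN^{3/5}\le r$ and $CN^{4/5}\le d$.

For (3.9), take $k=N^{1/7}$. Then $R\le CN$ on $\Theta$, and the minimax error is at least $cN^{4/7}$. Choose $N=\lfloor r/C\rfloor$. □

**Remark 3.1.** Let $r\le d<\infty$. Remark 2.2 with $p=\lfloor2d^2/r\rfloor$ shows that the worst-case error of $\widehat{df}$ on the class in (3.8) is of order $\sqrt d$. So the unbiased estimator attains the minimax rate on this class exactly when $d=O(r^{4/3})$.

## 4 Examples

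### 4.1 Lasso

The unbiased estimator can be inefficient even for an orthonormal design. Let $K$ be the unit $\ell_1$ ball and $\mu=0$. Comparing $f(z)$ with the vertices of $K$ gives $\langle z,f(z)\rangle\ge\max_i|z_i|-1/2$. By Lemma 2.2,

$$\mathrm{Var}(\widehat{df})\ge(1+o(1))\sqrt{2\log p}\qquad(p\to\infty).$$

In contrast, $R\le4$ for all $\mu\in K$. The mean squared error of $\widetilde{df}$ is therefore bounded on $K$, uniformly in $p$.

With general designs, the Lasso is as hard as an arbitrary convex constraint.

**Corollary 4.1.** *The lower bounds in (3.8) with $d=\infty$ and in (3.9) remain true when the supremum over $K$ is restricted to the constraint $\sum_j|\beta_j|\le1$ in model (1.1), with $\sigma=1$, designs of full column rank and arbitrary size, and $\beta$ satisfying the constraint.*

*Proof.* Take $K$ and $\Theta$ from the proof of Theorem 3.3. Let $Q=\mathrm{conv}(a_1,\ldots,a_q)$ be a polytope containing $K$. For $M,\varepsilon>0$, let $X$ have the linearly independent columns

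$$(a_j,M,\varepsilon e_j)\in\mathbb R^p\times\mathbb R\times\mathbb R^q,\qquad j=1,\ldots,q.$$

For $\mu\in\Theta$, let $\beta$ be the shortest probability vector with $\sum_j\beta_ja_j=\mu$. Then $X\beta=(\mu,M,\varepsilon\beta)$. Up to total variation distance $\varepsilon$, the response consists of $x=\mu+z$ and independent coordinates whose distribution does not involve $\mu$.

The Lasso fit is the projection onto the convex hull of the columns and their negatives. Translate this set by $(0,-M,0)$. Let $\varepsilon\to0$, then $M\to\infty$, and then $Q\to K$ in Hausdorff distance. The first limit removes the last $q$ coordinates. After the other two, the projections converge locally uniformly to the projection onto $K\times(-\infty,0]$.

The quantities $df$, $R$, the variance of the fit, and $H_s=\partial_sE\langle z,f(\mu+sz)\rangle$ are all given by integrals of $f$ and $|f|^2$ against Gaussian kernels with polynomial factors. They therefore converge uniformly in $\mu\in\Theta$ and $s\in[1,2]$. The half-line adds $1/2$ to $df$ and to $R$, and at most $1$ to $\rho$. Hence the two-point argument of Theorem 3.2 applies to a sufficiently close approximation. □

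The designs in this proof have a very large number of columns.

### 4.2 Choice between two constraints

Let $f_1,f_2$ be the projections onto closed convex sets $K_1,K_2$, with risks $R_1,R_2$. A selection rule $\hat\imath\in\{1,2\}$, possibly randomized, has excess risk

$$E|f_{\hat\imath}(x)-\mu|^2-\min(R_1,R_2).$$

**Corollary 4.2.** *Let $r$ exceed an absolute constant.*

*(i) If $R_1,R_2\le r$, the rule minimizing $|x-f_i(x)|^2+2\widetilde{df}_i$ has excess risk at most $Cr^{2/3}$.*

*(ii) There are compact convex sets $K_1,K_2$ such that every selection rule has excess risk at least $cr^{4/7}$ at some mean with $R_1,R_2\le r$.*

*Proof.* (i) We have

$$|x-f_i|^2+2\langle z,f_i-\mu\rangle=|f_i-\mu|^2+|z|^2.$$

The variable $\langle z,f_i-\mu\rangle$ has mean $df_i$. By (2.1) and (2.4), its variance is at most $4R_i$. By Theorem 3.1, each criterion therefore differs from $|f_i-\mu|^2+|z|^2$ by at most $Cr^{2/3}$ in $L^1$. This proves (i).

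(ii) Let $K_1$ be the set (3.4) with $k=N^{1/7}$, and take $\gamma_0,\gamma_1$ from (3.7). Let $K_2=\{aI_N\}$ with $a\ge0$. By Lemma 3.2, on $\Theta$,

$$\delta(\gamma):=R_1-R_2=R(0)-2\Lambda(\gamma)-Na^2+2a\gamma b+O(N^{3/7}).$$

Here $R(0)\asymp N$ and $\Lambda(\gamma)=O(N^{4/7})$. By continuity, we can choose $a=O(1)$ so that $\delta(\gamma_0)+\delta(\gamma_1)=0$. Both risks are then $O(N)$. Since $ab(\gamma_1-\gamma_0)=O(N^{5/14})$, (3.7) gives

$$\delta(\gamma_0)=-\delta(\gamma_1)\ge cN^{4/7}.$$

By the total variation bound in (3.7), every rule selects the set with the larger risk with probability at least $1/4$, at some mean with $\gamma\in\{\gamma_0,\gamma_1\}$. At a fixed mean, the loss of $f_2$ is deterministic, and the loss of $f_1$ has standard deviation at most $2\sqrt{R_1}$ by (2.4). The excess risk at that mean is thus at least $cN^{4/7}-C\sqrt N$. Take $N=\lfloor r/C\rfloor$. □

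For linear subspaces, $df_i$ is known, and the proof of (i) gives excess risk $O(\sqrt r)$ for the ordinary $C_p$. Part (ii) shows that no criterion achieves this for all convex constraints.

### 4.3 Penalized group Lasso

Kato [11] points out that the constrained and penalized formulations define different estimators. The distinction matters here: the bound $C(1+R)^{2/3}$ has no counterpart for general convex penalties.

Consider the penalized group Lasso with a single group,

$$g(x)=(1-\sqrt p/|x|)_+\,x.$$

Fix $m=|\mu|^2$ and let $p\to\infty$. Since $E|g(x)|^2\le E(|x|^2-p)^2/p\to2$, the risk is eventually at most $(\sqrt m+2)^2$.

The divergence of $g$ is $D(|x|^2)$, where

$$D(s)=\big\{p-(p-1)\sqrt{p/s}\big\}I(s>p).$$

The noncentral chi-square densities satisfy $\partial_mq_{p,m}=-q_{p+2,m}'$, and the jump of $D$ is positive. Hence $\partial_m df\ge ED'(\chi^2_{p+2}(m))$, where $D'$ is the pointwise derivative. The right-hand side is nonnegative and tends to $1/4$. So $df(\mu)-df(0)\ge m/4-o(1)$.

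On the other hand, mix $N_p(\mu,I_p)$ uniformly over $|\mu|^2=m$. The chi-square divergence of this mixture from $N_p(0,I_p)$ is $E\exp(m\langle v_1,v_2\rangle)-1$, where $v_1,v_2$ are independent uniform unit vectors. This tends to zero.

Every estimator of $df$ therefore has worst-case error at least $m/8-o(1)$ on $\{|\mu|^2\le m\}$. For large $m$ this is of the same order as the risk.

## 5 Concluding remarks

We have found the minimax rate for estimating the degrees of freedom under convex constraints on the classes $\{\rho\le r\}$. We have also identified the variance level at which the unbiased estimator ceases to attain the minimax rate.

For the classes $\{R\le r\}$, the exponent in (3.9) remains undetermined between $4/7$ and $2/3$. The gap arises because the example that is extremal for $\rho$ has a large bias in directions along which the fit hardly moves. Our arguments use normal errors with known variance. The constants, including the penalty $4^j$ in (3.1), were chosen to simplify the proof and have not been tuned for finite samples.

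## A Appendix

### A.1 The spectrum near its upper edge

Let $x=\gamma b\,vv'+z$ with $0\le\gamma\le1$. Write its eigenvalues as $2b-y_i$, with $y_1\le\cdots\le y_N$. Let $\nu_i$ be the squared inner product of $v$ with the $i$-th unit eigenvector, and put

$$n(s)=\#\{i:y_i<s\},\qquad \nu(s)=\sum_{y_i\le s}\nu_i,\qquad \Pi(s)=\sum_i\frac{\nu_is^2}{(y_i+s)^2}.$$

We use the tridiagonal model of Dumitriu and Edelman [8], as Bloemendal and Virág [3] do for spiked matrices. Householder reduction of $z$, starting from $v$, gives an orthonormal basis with first vector $v$ in which $z$ is tridiagonal. The diagonal entries are $a_i\sim N(0,1)$, and the off-diagonal entries are $b_i\sim\chi_{N-i}/\sqrt2$. In this basis $x$ becomes the matrix $M_\gamma$ obtained by adding $\gamma b$ to the $(1,1)$ entry.

Let $L=\log N$. Let $\Omega$ be the event that, for all $i$,

$$|a_i|\le L,\qquad \big|b_i-b\sqrt{1-i/N}\big|\le L.$$

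By Gaussian concentration, $P(\Omega^c)\le CNe^{-cL^2}$.

**Lemma A.1.** *For $N$ large, the following holds on $\Omega$ for all $\gamma\in[0,1]$ and $L^2\le s\le b$:*

$$y_1\ge-3L,\qquad n(s)\asymp N(s/b)^{3/2},\qquad \Pi(s)\asymp\frac{(s/b)^{3/2}}{(1-\gamma+\sqrt{s/b})^2}.$$

*Moreover, for all $s\ge L^2$,*

$$n(s)\le CN(s/b)^{3/2},\qquad \nu(s)\le4\Pi(s)\le C\sqrt{s/b}.\tag{A.1}$$

*Proof.* The absolute row sums of $M_\gamma$ are at most $2b+3L$. This gives $y_1\ge-3L$.

*Lower bound for $n(s)$.* Put $m=\lceil2\pi\sqrt{b/s}\,\rceil$. Among the indices $i\le Ns/(8b)$, choose blocks of $m$ consecutive indices, separated by single unused indices. Since $N(s/b)^{3/2}\ge N^{1/4}$, there is room for $cN(s/b)^{3/2}$ blocks. On them, $b_i\ge b-s/8-L$.

On each block take the unit vector proportional to $(\sin\frac{\pi l}{m+1})_{l=1}^m$. Its Rayleigh quotient is at least

$$-L+2(b-s/8-L)\cos\frac\pi{m+1}\ge2b-s/2-3L>2b-s.$$

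The quadratic form of $M_\gamma$ is diagonal on these vectors. The min–max principle gives the lower bound.

*Upper bound for $n(s)$.* The bound is trivial for $s>b/4$. Otherwise put $m=\lfloor\sqrt{b/s}\rfloor\ge2$. Delete the row and column of index $1$. Also delete those of indices $m,2m,\ldots$, up to the first multiple of $m$ that is at least $2Ns/b$. At most $CN(s/b)^{3/2}$ indices are deleted, and what remains is block diagonal.

Every block except the last has size at most $m-1$. Its largest eigenvalue is at most

$$L+2(b+L)\cos(\pi/m)\le2b+3L-4b/m^2\le2b-s.$$

In the last block $b_i\le b-s+L$, so its largest eigenvalue is at most $2b-2s+3L\le2b-s$. Cauchy interlacing gives the upper bound.

*The estimate for $\Pi(s)$.* Pad $M_\gamma$ with zeros so that it acts on $\ell^2(\mathbb N)$. Let $B$ be the infinite tridiagonal matrix with all off-diagonal entries $b$, with $(1,1)$ entry $\gamma b$, and with the other diagonal entries zero.

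Define $\lambda\in(0,1)$ by $\lambda+\lambda^{-1}=2+s/b$. Then $\lambda\asymp1$ and $1-\lambda\asymp\sqrt{s/b}$. The vector $u$ with entries

$$u_i=\frac{\lambda^i}{b(1-\gamma\lambda)},\qquad i\ge1,$$

solves $(2b+s-B)u=e_1$. Summing the geometric series gives

$$s^2|u|^2\asymp\frac{(s/b)^{3/2}}{(1-\gamma+\sqrt{s/b})^2}.$$

The entries in row $i$ of $M_\gamma-B$ are at most $L+bi/N$ in absolute value. Therefore

$$|(M_\gamma-B)u|\le C\Big(L+\frac b{N(1-\lambda)}\Big)|u|\le CL|u|.$$

Put $\tilde u=(2b+s-M_\gamma)^{-1}e_1$. Since $2b+s-M_\gamma\succeq s/2$,

$$|\tilde u-u|=|(2b+s-M_\gamma)^{-1}(M_\gamma-B)u|\le\frac{CL}s|u|\le\frac{|u|}2 .$$

As $\Pi(s)=s^2|\tilde u|^2$, the estimate follows.

Finally, $s^2/(y_i+s)^2\le4$ for all $i$, and this ratio is at least $1/4$ when $y_i\le s$. This gives (A.1), including the range $s>b$. □

### A.2 Proof of Lemma 3.2

We allow $k_0\le k\le2N^{1/5}$, because the wider range is needed in Step 5. We work on $\Omega$. All the random quantities whose expectations we take have $L^2$ norms bounded by a fixed power of $N$, so $\Omega^c$ contributes $o(1)$ to each expectation.

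Put $\omega=b/k^2$. Then $\omega\ge cN^{1/10}$, which is much larger than $L^2$ when $k_0$ is large.

*Step 1: the fit.* The projection onto $K$ keeps the eigenvectors of $x$ and thresholds its eigenvalues. Let $\Gamma(s)=\sum_i(s-y_i)_+$. For $2L^2\le s\le b$,

$$(s/2)\,n(s/2)\le\Gamma(s)\le2s\,n(s),$$

so $\Gamma(s)\asymp bN(s/b)^{5/2}$. Since $t=bN(\omega/b)^{5/2}$, the solution $\xi$ of $\Gamma(\xi)=t$ satisfies $c_1\omega\le\xi\le C\omega\le b$ for an absolute constant $c_1>0$.

The threshold $2b-\xi$ is positive. Hence the trace constraint is active, and $f(x)$ has eigenvalues $f_i=(\xi-y_i)_+$. Its rank $m=n(\xi)$ is of order $N/k^3$. From $t^2/m\le|f(x)|^2\le2\xi t$ we get

$$|f(x)|^2\asymp N^2/k^7.\tag{A.2}$$

In particular, $R(0)\asymp N^2/k^7$.

*Step 2: proof of (ii).* We indicate the dependence on $\gamma$, with $z$ and $v$ held fixed. By rank-one interlacing, every nonnegative nonincreasing function $\varphi$ satisfies

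$$0\le\sum_i\varphi(y_i(\gamma))-\sum_i\varphi(y_i(0))\le\varphi(-3L).\tag{A.3}$$

With $\varphi(y)=(\xi_\gamma-y)_+$, this gives $0\le\Gamma_0(\xi_0)-\Gamma_0(\xi_\gamma)\le C\omega$. So $\xi_\gamma\le\xi_0$. On $[\xi_\gamma,\xi_0]$ the slope of $\Gamma_0$ is at least $n_0(\xi_\gamma)\ge ct/\omega$. Thus

$$0\le t(\xi_0-\xi_\gamma)\le C\omega^2.$$

Now apply (A.3) with $\varphi(y)=(\xi_\gamma-y)_+^2$. Combining it with

$$0\le\sum_i\big\{(\xi_0-y_i(0))_+^2-(\xi_\gamma-y_i(0))_+^2\big\}\le2t(\xi_0-\xi_\gamma),$$

we see that $|f(x)|^2$ differs from its value at $\gamma=0$ by $O(\omega^2)$. The same then holds for

$$\langle x,f(x)\rangle=(2b-\xi_\gamma)t+|f(x)|^2.$$

Since $\omega^2=N/(2k^4)$, part (ii) follows from

$$df(\gamma)=E\langle x,f(x)\rangle-\Lambda(\gamma),\qquad R(\gamma)=E|f(x)|^2+\gamma^2b^2-2\Lambda(\gamma).$$

*Step 3: proof of (iii).* We have $\langle\mu,f(x)\rangle=\gamma b\sum_i\nu_if_i\ge0$. For $\gamma=1-\alpha/k$, Lemma A.1 bounds this by

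$$2b\,\xi\,\nu(\xi)\le8b\,\xi\,\Pi(\xi)\le\frac{CN}{(1+\alpha)^2k^3}.$$

For the lower bound, put $s_1=c_1\omega/2$ and $s_0=\varepsilon s_1$, where $\varepsilon\in(0,1)$ is a constant chosen below. If $y_i>s_1$, then

$$\frac{s_0^2}{(y_i+s_0)^2}\le\frac{4\varepsilon^2s_1^2}{(y_i+s_1)^2}.$$

For the other indices the left-hand side is at most $4$. Hence

$$4\nu(s_1)\ge\Pi(s_0)-4\varepsilon^2\Pi(s_1).$$

Take $1-\gamma=\sqrt{s_0/b}$, that is, $\gamma=1-\alpha_0/k$ with $\alpha_0=\sqrt{\varepsilon c_1/2}$. Lemma A.1 gives

$$4\nu(s_1)\ge(c\sqrt\varepsilon-C\varepsilon^2)\sqrt{s_1/b},$$

where $c$ and $C$ do not depend on $\varepsilon$. Fix $\varepsilon$ so small that the bracket is positive and $\alpha_0\le1$. Then take $k_0$ so large that $s_0\ge L^2$ and $\gamma\ge1/2$. We obtain $\nu(s_1)\ge c/k$. Since $f_i\ge s_1$ whenever $y_i\le s_1$,

$$\langle\mu,f(x)\rangle\ge\gamma b\,s_1\nu(s_1)\ge cN/k^3.$$

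*Step 4: the Jacobian.* Almost surely the $y_i$ are distinct and different from $\xi$. Work in the eigenbasis of $x$. Differentiating $f(OxO')=Of(x)O'$ in the orthogonal matrix $O$ shows that $J(x)$ multiplies the off-diagonal entry $(i,j)$ by

$$\Delta_{ij}=\frac{f_i-f_j}{y_j-y_i}\in[0,1].$$

This is the usual formula for spectral estimators; compare Candès et al. [5]. On diagonal matrices, $J(x)$ is the orthogonal projection onto those of trace zero that are supported on the first $m$ indices. Set $\Delta_{ii}=I(i\le m)$.

We have $\Delta_{ij}=0$ if $i,j>m$. We also have $\Delta_{ij}\le4\xi/y_j$ if $i\le m$ and $y_j\ge2\xi$. Splitting the $y_j$ into dyadic ranges and using (A.1), we find for $i\le m$ that

$$\sum_j\Delta_{ij}^2\le C\sum_{l\ge1}4^{-l}n(2^l\xi)\le\frac{CN}{k^3},\qquad \sum_j\Delta_{ij}\nu_j\le C\sum_{l\ge1}2^{-l}\nu(2^l\xi)\le\frac Ck .$$

Since $m\le CN/k^3$ and $\nu(\xi)\le C/k$, it follows that

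$$\mathrm{tr}\,J(x)^2\le\frac{CN^2}{k^6},\qquad \langle\mu,J(x)\mu\rangle\le b^2\sum_{i,j}\Delta_{ij}\nu_i\nu_j\le\frac{CN}{k^2}.\tag{A.4}$$

The first inequality is the required bound on $S$.

*Step 5: the bound on $\rho$.* By (2.2), (A.2), (A.4) and $k^5\le32N$,

$$H_1\le2E|f(x)|^2+2E\langle\mu,J(x)\mu\rangle\le C\Big(\frac{N^2}{k^7}+\frac N{k^2}\Big)\le\frac{CN^2}{k^7}.$$

Now suppose $k\le N^{1/5}$ and $1\le s\le2$. The Jacobian of the projection onto $K$ at $\mu+sz$ equals that of the projection onto $K/s$ at $\mu/s+z$. So $H_s$ is the value of $H_1$ for the parameters $\gamma/s$ and $s^{1/5}k$, which lie in the range treated above. Hence $H_s\le CN^2/k^7$.

The variance of the fit is at most $E|f(x)|^2$, which obeys the same bound by (A.2). This proves (i). □
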